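\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TAP}{F_{\mathrm{TAP}}}
\DeclareMathOperator{\Tr}{Tr}
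\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\GSE}{GSE}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\Plef}{\mathrm{Plef}}

\begin{document}

\title[TAP variational principle for quadratic spherical spin glasses]{TAP variational principle for spherical $2$-spin models with general mean-field covariance and quadratic constraints of subexponential complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider quadratic Gaussian Hamiltonians on the sphere in $\R^N$ whose couplings have any covariance dominated by a constant multiple of the GOE covariance. We add an arbitrary Lipschitz function of a bounded family of deterministic quadratic polynomials, which can encode fields, deterministic interactions and soft constraints. If the family has metric entropy $o(N)$, we prove a Thouless--Anderson--Palmer (TAP) variational principle at all temperatures, together with deterministic replica symmetric formulas for the free energy and the ground state energy. No convexity, symmetry or block structure is assumed. The entropy condition is also necessary for these two formulas to hold for all Lipschitz functions of the family. For multi-species and vector spin models with boundedly many overlaps, convex or not, we obtain a finite-dimensional formula, and exponential concentration of the overlap when the external field is non-degenerate.
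\end{abstract}

\maketitle

\section{Introduction}

Belius and Kistler \cite{BK19} computed the free energy of the spherical Sherrington--Kirkpatrick (SK) model by maximizing the TAP functional \cite{TAP77} under Plefka's condition \cite{Ple82}. Belius, Fr\"ober and Ko \cite{BFK23} did the same for a fixed number of replicas with prescribed mutual overlaps, and expressed the hope that the method would reach further models. Both answers are replica symmetric at every temperature. In both models the Hamiltonian and the constraints are quadratic, but the proofs use much more, namely the diagonalization of a single GOE matrix in a way that respects the constraints.

This paper shows that the phenomenon does not depend on that structure. We allow an arbitrary mean-field Gaussian covariance and quadratic constraints that need not commute. We then determine exactly how rich the family of constraints can be if the replica symmetric formulas are to hold for all Lipschitz functions of it.

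Here is the model. Fix $L\ge1$. All other data may depend on $N$. Let $S_N=\{x\in\R^N:|x|^2=N\}$ carry the uniform probability measure $\mu$. For matrices write $\ip AB=\Tr(A^\T B)$, let $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ be the operator, Frobenius and trace norms, and let $\le$ be the positive semi-definite order. Let $X$ be a centered Gaussian real symmetric $N\times N$ matrix with
\begin{equation}\label{eq:cov}
\E\ip XM^2\le \frac LN\|M\|_F^2\qquad\text{for all symmetric }M.
\end{equation}
The entries may be correlated, have different variances, or vanish. Define
\[
H_N(x)=\tfrac12x^\T Xx,\qquad \cS(M)=\E[XMX].
\]

Call a polynomial $p(x)=x^\T B_px+b_p\cdot x$ \emph{admissible} if $B_p$ is symmetric, $\|B_p\|\le1$ and $|b_p|\le\sqrt N$. Its mean under the Gaussian law $\mathsf N(m,\Sigma)$ is
\[
p(m,\Sigma)=p(m)+\ip{B_p}{\Sigma}.
\]
Let $\cP$ be a deterministic family of admissible polynomials, and let $u:\ell^\infty(\cP)\to\R$ be deterministic and $L$-Lipschitz. We call
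\begin{equation}\label{eq:U}
U(m,\Sigma)=u\big((p(m,\Sigma))_{p\in\cP}\big),\qquad U(x)=U(x,0),
\end{equation}
the potential. It can contain an external field, a mean for $X$, and penalties for violating quadratic equations or inequalities. The inverse temperature is absorbed into $X$ and $U$. We study the free energy and the ground state energy
\[
F_N=\frac1N\log\int_{S_N}e^{H_N(x)+U(x)}\,d\mu(x),\qquad \GS_N=\frac1N\max_{x\in S_N}\big(H_N(x)+U(x)\big).
\]

Let $d(x,y)=N^{-1}\sup_{p\in\cP}|p(x)-p(y)|$, and let $\mathcal N(\eps)$ be the number of $d$-balls of radius $\eps$ needed to cover $S_N$. We say that $\cP$ has \emph{subexponential complexity} if
\begin{equation}\label{eq:complexity}
\lim_{N\to\infty}\frac1N\log\mathcal N(\eps)=0\qquad\text{for every }\eps>0.
\end{equation}
By a volume bound this holds if $\cP$ spans a space of dimension $o(N)$. By Lemma \ref{lem:reg} below it also holds for \emph{every} family of $e^{o(N)}$ admissible polynomials.

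The TAP free energy depends on a magnetization $m\in\R^N$ and on an $N\times N$ matrix $G>0$, which describes the thermal fluctuations around $m$:
\begin{equation}\label{eq:TAP}
\TAP(m,G)=H_N(m)+U(m,G)+\Theta(G),\qquad \Theta(G)=\frac12\log\det G+\frac14\ip G{\cS(G)}.
\end{equation}
The two terms of $\Theta$ are the entropy and the Onsager correction. Let $\rho(G)$ be the spectral radius of the map $M\mapsto G\cS(M)G$ on symmetric matrices. Plefka's condition is $G\in\Plef$, where
\[
\Plef=\{G>0:\rho(G)\le1\}.
\]
Our formulas contain a cutoff $K$ on operator norms, which forces directions of very large variance to be treated as part of $m$. We write $A_N\simeq B_{N,K}$ if for every $\eta>0$ and every sufficiently large fixed $K$ we have $\P(|A_N-B_{N,K}|>\eta)\to0$ as $N\to\infty$.

\begin{theorem}[TAP variational principle]\label{thm:TAP}
Under \eqref{eq:cov} and \eqref{eq:complexity},
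\[
F_N\simeq\frac1N\sup\big\{\TAP(m,G):\ G\in\Plef,\ \|G\|\le K,\ |m|^2+\Tr G=N\big\}.
\]
\end{theorem}

To evaluate this random supremum, define for $q,\Xi\ge0$
\[
\Fid(q,\Xi)=\Tr\sqrt{q^{1/2}\,\Xi\,q^{1/2}},\qquad \GSE(m,q)=\Fid\big(q,\cS(q+mm^\T)\big).
\]

\begin{theorem}[Ground state energy]\label{thm:GS}
Under \eqref{eq:cov} and \eqref{eq:complexity} we have $\GS_N\simeq\cE_K/N$, where
\[
\cE_K=\sup\big\{U(m,q)+\GSE(m,q):\ 0\le q\le KI,\ |m|^2+\Tr q=N\big\}.
\]
\end{theorem}

\begin{theorem}[Replica symmetric formula]\label{thm:RS}
Under \eqref{eq:cov} and \eqref{eq:complexity} we have $F_N\simeq\cF_K/N$, where
\[
\cF_K=\sup\big\{U(m,q+G)+\GSE(m,q)+\Theta(G)\big\},
\]
the supremum being over $m\in\R^N$, $0\le q\le KI$ and $G\in\Plef$ with $\|G\|\le K$ and $|m|^2+\Tr(q+G)=N$.
\end{theorem}

Both $\cE_K$ and $\cF_K$ are deterministic. They are replica symmetric in the sense of \cite{BFK23}: they involve one overlap $q+mm^\T$ between distinct samples, and not a path of overlaps. The hypothesis on $\cP$ cannot be weakened.

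\begin{theorem}[Necessity of subexponential complexity]\label{thm:converse}
Let $\cP$ be any sequence of families of admissible polynomials that violates \eqref{eq:complexity}. Then there are a constant $L$, a multiple $X$ of a GOE matrix satisfying \eqref{eq:cov}, and $L$-Lipschitz functions $u$, for which both $\GS_N\simeq\cE_K/N$ and $F_N\simeq\cF_K/N$ are false.
\end{theorem}

For models with boundedly many overlaps we obtain a formula of bounded dimension. Let $\cA$ be an algebra of $N\times N$ matrices that contains $I$ and is closed under transposition, and let $\Pi$ be the orthogonal projection onto $\cA$. The overlap of $x$ and $x'$ is $\Pi(xx'^\T)$. Assume that
\begin{equation}\label{eq:algebra}
\dim\cA\le L,\qquad \max_{x\in S_N}\|\Pi(xx^\T)\|\le L,\qquad \cS(A)\in\cA\ \text{ for all symmetric }A\in\cA.
\end{equation}
Let $Q\in\cA$ satisfy $Q\ge I/L$ and $\Tr Q=N$. Let $h\in\R^N$ satisfy $|h|^2\le LN$, and put $\Gamma=\Pi(hh^\T)$. Define
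\[
F_N^\eps=\frac1N\log\int_{\|\Pi(xx^\T)-Q\|\le\eps}e^{H_N(x)+h\cdot x}\,d\mu(x),\qquad
V(q)=\Fid\big(q,\cS(q)+\Gamma\big)+\Theta(Q-q),
\]
and let $\mu^\eps$ be the Gibbs measure associated with $F^\eps_N$.

\begin{theorem}[Boundedly many overlaps]\label{thm:finite}
Assume \eqref{eq:cov} and \eqref{eq:algebra}. For every $\eta>0$ there is $c>0$ such that, for all sufficiently small $\eps>0$, the following hold with probability tending to one.
\begin{enumerate}
\item $\big|NF_N^\eps-\sup\{V(q):q\in\cA,\ q\ge0,\ Q-q\in\Plef\}\big|\le\eta N$.
\item If $\Gamma\ge I/L$, then the equation $q=(Q-q)(\cS(q)+\Gamma)(Q-q)$ has a solution $q_*\in\cA$ with $0<q_*<Q$, and
\[
(\mu^\eps)^{\otimes2}\big(\|\Pi(xx'^\T)-q_*\|>\eta\big)\le e^{-cN}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(a) \emph{Vector spins.} Let $N=nM$ with $n$ fixed, let $\cA=\R^{n\times n}\otimes I_M$, and let
\[
X=M^{-1/2}\sum_{a\le r}\big(A_a\otimes Z_a+A_a^\T\otimes Z_a^\T\big),
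\]
where $A_1,\dots,A_r$ are any fixed $n\times n$ matrices and the $Z_a$ have independent standard Gaussian entries. Up to $O(1/M)$, the map $\cS$ acts on $\cA$ by $q\mapsto\sum_a(A_aqA_a^\T+A_a^\T qA_a)$. The case $r=1$, $A_1=\operatorname{diag}(\beta_1,\dots,\beta_n)$ gives the explicit formula of \cite{BFK23}, now without the assumption that the fields are parallel.

(b) \emph{Several species.} Split the coordinates into boundedly many blocks of proportions $\lambda_s\ge1/L$. Let the entries $X_{ij}$, $i\le j$, be independent with variance $\Delta_{st}/N$ between blocks $s$ and $t$, and let the field be $h_s$ on block $s$. For $Q=I$ the formula is the supremum of
\[
\sum_s\lambda_s\Big(\sqrt{q_s\big(h_s^2+{\textstyle\sum_t}\Delta_{st}\lambda_tq_t\big)}+\frac12\log(1-q_s)\Big)+\frac14\sum_{s,t}\lambda_s\lambda_t\Delta_{st}(1-q_s)(1-q_t)
\]
over $q_s\in[0,1)$ such that $((1-q_s)^2\Delta_{st}\lambda_t)_{s,t}$ has spectral radius at most one. The matrix $\Delta$ need not be positive semi-definite, so bipartite and layered models are included.
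\end{remark}

\subsection{Discussion}
Parisi type formulas for spherical models with boundedly many overlaps were obtained in \cite{PT07,Ko20,BS22} under convexity assumptions. Among non-convex models, Baik and Lee \cite{BL20} solved the bipartite spherical SK model without field, Subag \cite{Sub23} studied pure multi-species models by a TAP approach, and Huang and Sellke \cite{HS23} found the ground state energy of topologically trivial multi-species models. Their expression is the commutative case of $\GSE$. Recently Chen and Mourrat \cite{CM26} and Chen \cite{Che26} identified the limiting free energy of general non-convex multi-species and vector spherical models, by variational formulas over paths. For the examples above the existence of a limit is therefore not new. What Theorem \ref{thm:finite} adds is the explicit replica symmetric answer and the concentration of the overlap.

Theorems \ref{thm:TAP}--\ref{thm:RS} lie outside the scope of those works, since here there need be no symmetry group and no finite list of overlaps determining the covariance. The closest TAP results are \cite{BK19,BFK23} and the work of Belius, Briend and Fomichov \cite{BBF26}, who treat a general interaction matrix on a single sphere. For $U(x)=\frac12x^\T Ax$, Theorem \ref{thm:GS} corresponds by duality to Lehner's formula \cite{Leh99} for the spectral edge of $A+X$. Condition \eqref{eq:complexity} is a quadratic counterpart of the low-complexity conditions under which the naive mean-field approximation is accurate \cite{CD16,Eld18}.

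Several ingredients come from earlier work. The random matrix input is due to Bandeira, Boedihardjo and van Handel \cite{BBvH23}. The relation $\Lambda=G^{-1}+\cS(G)$ used below is the matrix Dyson equation, and Plefka's condition is its stability condition; see \cite{AEK19}. Gaussian trial measures for TAP theory appear in \cite{OW01}. Lemma \ref{lem:reg} combines the energy increment argument for weak regularity \cite{FK99,TTV09} with matrix multiplicative weights \cite{AK16}. It is related in spirit to Barvinok's approximate convexity of quadratic images \cite{Bar14} and to the adaptive cover of the sphere in \cite{Bel22}.

We do not treat Gaussian interactions of degree three or more. Condition \eqref{eq:cov} also excludes narrow band matrices, and the model of \cite{BFK23} with a diverging number of replicas.

\subsection{Outline of proof}
Both bounds use the matrix $\Lambda_G=G^{-1}+\cS(G)$. When Plefka's condition is strict, $\Lambda_G-X$ is positive definite, and its inverse $R_G$ behaves like $G$ against deterministic tests. This is shown in Section \ref{sec:prelim}.

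For the lower bound (Section \ref{sec:lower}), the trial measure $\mathsf N(m,R_G)$ yields $\TAP(m,G)$. Applying a second resolvent to a suitable vector produces a magnetization that has the quadratic statistics of $\mathsf N(m,q)$ and energy $\GSE(m,q)$.

The difficulty in the upper bound (Section \ref{sec:upper}) is that Lagrange duality fails for general quadratic constraints. We cover the sphere by a small deterministic family of cells. On each cell all of $\cP$ is close to its mean under some $\mathsf N(m,\Sigma)$ with $\|\Sigma\|\le K$. A fixed point equation splits $\Sigma$ as $q+G$ and forces Plefka's condition on $G$. The cover is built so that the polynomial $\frac12x^\T\Lambda_Gx-G^{-1}m\cdot x$, which depends on the cell, is also nearly constant on that cell. Subtracting it from $H_N$ leaves a convergent Gaussian integral whose value matches the lower bound.

Section \ref{sec:GS} treats the ground state and proves Theorem \ref{thm:converse}. Section \ref{sec:finite} proves Theorem \ref{thm:finite}.

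\section{Preliminaries}\label{sec:prelim}

Constants $c,C$ depend only on $L$ unless stated otherwise, and $o_\delta(1)$ tends to zero with $\delta$, uniformly in $N$ and $K$. An event is \emph{overwhelming} if its probability is at least $1-e^{-c'N}$ for $N\ge N_0$. Here $c'$ and $N_0$ may depend on the fixed scalar parameters, but not on the vectors and matrices involved. Thus $e^{o(N)}$ overwhelming events hold simultaneously with probability tending to one.

Write $X=\sum_ig_iA_i$ with deterministic symmetric $A_i$ and independent standard Gaussians $g_i$. By \eqref{eq:cov}, the map $(g_i)\mapsto X$ is $\sqrt{L/N}$-Lipschitz in the Frobenius norm, and $\E(v^\T Xw)^2\le L/N$ for unit vectors $v,w$. A net argument shows that $\|X\|\le C$ is overwhelming. The map $\cS$ is self-adjoint and preserves positivity, and the spectral decomposition of a symmetric $M$ gives
\begin{equation}\label{eq:S}
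\|\cS(M)\|\le \frac LN\|M\|_1\le\frac L{\sqrt N}\|M\|_F .
\end{equation}
The map $M\mapsto G\cS(M)G$ is similar to the self-adjoint map
\[
\cT_G(M)=G^{1/2}\cS(G^{1/2}MG^{1/2})G^{1/2}.
\]
Hence $\rho(G)$ is the norm of $\cT_G$ with respect to $\|\cdot\|_F$. By \eqref{eq:S}, $\rho$ is uniformly continuous in operator norm on $\{0\le G\le KI\}$, uniformly in $N$.

We use three standard facts. First, by the Hanson--Wright inequality, if $x\sim\mathsf N(m,\Sigma)$ with $|m|\le K\sqrt N$ and $\|\Sigma\|\le K$, and $p$ is admissible, then
\begin{equation}\label{eq:HW}
\P\big(|p(x)-p(m,\Sigma)|>\eps N\big)\le4e^{-c(K)\eps^2N},\qquad 0<\eps<1.
\end{equation}
Second, for $A\subset S_N$ and $1/N\le\eps\le1/2$ let $A^\eps=\{tx:x\in A,\ |t-1|\le\eps\}$. If $\psi$ is $\ell\sqrt N$-Lipschitz on $\mathbb B=\{|x|\le2\sqrt N\}$, then polar coordinates give
\begin{equation}\label{eq:shell}
\log\int_Ae^\psi d\mu=\log\Big((2\pi e)^{-N/2}\int_{A^\eps}e^\psi dx\Big)+O\big((1+\ell)\eps N+\log N\big).
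\end{equation}
Third (see \cite{BJL19}), $\Fid$ is increasing in each argument. For $q,\Xi>0$ the equation $G\Xi G=q$ has the unique positive solution $G=\Xi^{-1/2}(\Xi^{1/2}q\,\Xi^{1/2})^{1/2}\Xi^{-1/2}$, and
\begin{equation}\label{eq:fid}
\Fid(q,\Xi)=\ip G\Xi=\ip{G^{-1}}q .
\end{equation}

Since $\Fid(q,\Xi)=\|q^{1/2}\Xi^{1/2}\|_1$, the Powers--St{\o}rmer inequality gives
\[
|\Fid(q,\Xi)-\Fid(q',\Xi')|\le\sqrt{\|q-q'\|_1\Tr\Xi}+\sqrt{\|\Xi-\Xi'\|_1\Tr q'} .
\]
Suppose $|m|^2+\Tr(q+G)\le CN$ and $\|X\|\le C$. Then moving $m$ by $\delta\sqrt N$, and $q,G$ by $\delta N$ in trace norm, changes $U(m,q+G)$, $\GSE(m,q)$ and $H_N(m)$ by $o_\delta(1)N$. If $|m|^2+\Tr(q+G)$ is within $\delta N$ of $N$, we can make it equal to $N$ by multiplying $mm^\T,q,G$ by $1-\delta$ and then lengthening $m$. We call this \emph{renormalizing}. It preserves Plefka's condition and the cutoffs, and changes our functionals, including $\Theta$, by $o_\delta(1)N$.

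\begin{lemma}[Reduction to finite families]\label{lem:reduce}
It suffices to prove Theorems \ref{thm:TAP}--\ref{thm:RS} when $\log|\cP|=o(N)$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. We have $2p(rx)=r^2(p(x)+p(-x))+r(p(x)-p(-x))$. So \eqref{eq:complexity} implies that $\mathbb B$ can be covered by $e^{o(N)}$ sets of $d$-diameter at most $\eps/5$. Choose a point in each set, and for each pair of chosen points choose a polynomial attaining their distance up to $\eps/5$. This gives $\cP'\subset\cP$ with $\log|\cP'|=o(N)$, whose pseudo-metric $d'$ satisfies $d\le d'+\eps$ on $\mathbb B$.

Extend $d$ and $d'$ to pairs $a=(m,\Sigma)$ using the means $p(m,\Sigma)$. Let $|m|^2+\Tr\Sigma\le N$ and $\|\Sigma\|\le2K$. One of the covering sets has $\mathsf N(m,\Sigma)$-measure at least $e^{-o(N)}$. By \eqref{eq:HW}, for large $N$ every $p\in\cP$ is within $\eps N/2$ of its mean somewhere on this set. So every point $y_0$ of the set satisfies $d(a,y_0)\le\eps$, and hence $d(a,y)\le d'(a,y)+3\eps$ for all $y\in\mathbb B$. It follows that
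\[
U'(a)=\inf_{y\in\mathbb B}\big(U(y)+LNd'(a,y)\big)
\]
satisfies $|U'(a)-U(a)|\le3L\eps N$ for all such $a$. The potential $U'$ has the form \eqref{eq:U} for the family $\cP'$ and does not depend on $K$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}[Fixed points satisfy Plefka's condition]\label{lem:plefka}
Let $q,G>0$ satisfy $q=G(\cS(q)+\Psi)G$, where $\Psi\ge\delta I$ and $\|\cS(q)+\Psi\|\le\ell$. Then $\delta G^2\le q\le\ell G^2$ and $\rho(G)\le1-\delta/\ell$.
\end{lemma}

\begin{proof}
The first claim is immediate. Since $\cS(q)\le(1-\delta/\ell)(\cS(q)+\Psi)$, we have $G\cS(q)G\le(1-\delta/\ell)q$. Every symmetric matrix lies between $-tq$ and $tq$ for some $t$. Iterating the order preserving map $M\mapsto G\cS(M)G$ gives the bound on $\rho(G)$.
\end{proof}

For $\kappa\in(0,1)$ put
\[
\cG_\kappa=\{G:\ \kappa I\le G\le\kappa^{-1}I,\ \rho(G)\le1-\kappa\},\qquad \Lambda_G=G^{-1}+\cS(G).
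\]
For $G\in\cG_\kappa$ and $j\ge1$, \eqref{eq:S} gives
\begin{equation}\label{eq:decay}
\|\cT_G^j(M)\|\le \frac{L}{\kappa^{2}\sqrt N}\|\cT_G^{j-1}(M)\|_F\le \frac L{\kappa^{2}}(1-\kappa)^{j-1}\|M\|.
\end{equation}
So for symmetric $B$ the equation $D=G(B+\cS(D))G$ has a unique symmetric solution $D_G(B)$, and $\|D_G(B)\|\le C(\kappa)\|B\|$.

We quote \cite[Theorems 2.8 and 2.10]{BBvH23}. For deterministic symmetric $A_0$ let $Y=A_0+\sum_ig_iA_i$ and $Y_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family with trace $\tau$. Let $\sigma^2=\|\sum_iA_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with universal $C$:
\begin{itemize}
\item with probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within distance $C(\sqrt{v\sigma}(\log N)^{3/4}+vt)$ of that of $Y_{\rm free}$;
\item $\|\E(\zeta-Y)^{-1}-(\mathrm{id}\otimes\tau)(\zeta-Y_{\rm free})^{-1}\|\le Cv^2\sigma^2(\operatorname{Im}\zeta)^{-5}$ whenever $\operatorname{Im}\zeta>0$.
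\end{itemize}
In our setting $\sigma^2\le L$ and $v^2\le L/N$.

\begin{proposition}[Resolvent estimates]\label{prop:res}
For each $\kappa$ there is $c_0>0$ with the following property. Let $f(t)=1/\max(t,c_0)$ and $R_G=f(\Lambda_G-X)$. Uniformly in $G\in\cG_\kappa$:
\begin{enumerate}
\item the event $\Lambda_G-X\ge c_0I$, on which $R_G=(\Lambda_G-X)^{-1}$, is overwhelming;
\item $\|\E R_G-G\|=o(1)$;
\item $\|\E[R_GBR_G]-D_G(B)\|=o(1)$ uniformly in symmetric $B$ with $\|B\|\le1$;
\item $\E\log\det R_G=\log\det G-\frac12\ip G{\cS(G)}+o(N)$.
\end{enumerate}
Moreover, for $\eta>0$ and deterministic $M$ with $\|M\|_1\le N$, it is overwhelming that $\ip M{R_G}$ and $\log\det R_G$ are within $\eta N$ of their means.
\end{proposition}

\begin{proof}
In this proof constants may depend on $\kappa$. Realize $s_i=l_i+l_i^*$ by creation operators on the full Fock space. Thus $l_i^*l_j=\delta_{ij}$, the $l_i^*$ annihilate the vacuum, and $\tau$ is the vacuum state. With $W=\sum_iG^{1/2}A_iG^{1/2}\otimes l_i$ we have
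\[
G^{1/2}(\Lambda_G-X_{\rm free})G^{1/2}=(1-W)^*(1-W),\qquad (W^*)^jW^j=\cT_G^j(I)\otimes1 .
\]
By \eqref{eq:decay}, $\sum_j\|W^j\|\le C$. Hence $\Lambda_G-X_{\rm free}\ge2c_0$ for some $c_0>0$, and its inverse is $G^{1/2}(1-W)^{-1}(1-W^*)^{-1}G^{1/2}$. The vacuum expectation of this inverse is $G$. The first quoted bound gives (1). The second, with $\zeta=it$ and $t\to0$ slowly, gives (2).

For (3) put $D=D_G(B)$. For small $s$ we have $G+sD\in\cG_{\kappa/2}$ and
\[
\Lambda_{G+sD}=\Lambda_G-s\big(G^{-1}DG^{-1}-\cS(D)\big)+O(s^2)=\Lambda_G-sB+O(s^2).
\]
Apply (1) and (2) to $G$ and to $G+sD$, and expand the resolvent. This gives $sD=s\E[R_GBR_G]+O(s^2)+o(1)$. Now let $s\to0$ slowly.

For (4) put $\Lambda_t=G^{-1}+t^2\cS(G)$ and $R_t=(\Lambda_t-tX)^{-1}$ for $t\in[0,1]$. Claims (1) and (2) apply to $tX$, uniformly in $t$. Using a finite grid of $t$ and $\|X\|\le C$, it is overwhelming that $\Lambda_t-tX\ge c_0I/2$ for all $t$. On this event
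\[
\frac d{dt}\log\det(\Lambda_t-tX)=2t\ip{R_t}{\cS(G)}-\ip{R_t}X,\qquad t\ip{R_t}X=\ip{R_t}{\Lambda_t}-N .
\]
The derivative is $O(N)$, and by (2) its expectation on the event is $t\ip G{\cS(G)}+o(N)/t$. The complementary event contributes $o(N)$ to $\E\log\det R_G$. Integrating over $t$ gives (4).

Finally, $\|\phi(A)-\phi(A')\|_F\le\operatorname{Lip}(\phi)\|A-A'\|_F$ for symmetric $A,A'$. Taking $\phi=f$ and $\phi=\log f$ shows that $\ip M{R_G}$ and $\log\det R_G$ are $C\sqrt N$-Lipschitz in $(g_i)$. Gaussian concentration gives the last claim.
\end{proof}

\section{Lower bound}\label{sec:lower}

In Sections \ref{sec:lower} and \ref{sec:upper} we assume that $\log|\cP|=o(N)$.

\subsection{The TAP lower bound}

\begin{proposition}\label{prop:LB}
For all $K,\eta>0$, with probability tending to one, $NF_N\ge\TAP(m,G)-\eta N$ for all $m$ and all $G\in\Plef$ with $\|G\|\le K$ and $|m|^2+\Tr G=N$.
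\end{proposition}

\begin{proof}
Fix a small $\eps>0$. If $\kappa=\kappa(\eps,K)\le\eps$ is small enough, then for each $G$ as in the statement the matrix $\tilde G=(1-\eps)G+\kappa I$ lies in $\cG_\kappa$. Also $\|\tilde G-G\|_1\le2\eps N$ and $\Theta(\tilde G)\ge\Theta(G)-C\eps N$.

We have $\|\tilde G\|_F\le(K+1)\sqrt N$ and $\|B_p\|_F\le\sqrt N$. By the dual Sudakov inequality \cite[Section 3.3]{LT91}, the matrices $\tilde G$ can therefore be divided into at most $(|\cP|+2)^{C(K+1)^2/\eps^2}=e^{o(N)}$ classes, on each of which $\Tr\tilde G$ and all $\ip{B_p}{\tilde G}$ vary by at most $\eps N$. From each class choose a representative $G'$ that maximizes $\Theta$ up to an error of one.

By Proposition \ref{prop:res}, with probability tending to one the following hold for all representatives. The matrix $R=R_{G'}$ equals $(\Lambda_{G'}-X)^{-1}$; we have $|\ip B{R-G'}|\le\eps N$ for $B=I$ and for all $B=B_p$; and
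\begin{gather*}
\ip XR=\ip{\Lambda_{G'}}R-N\ge\ip{G'}{\cS(G')}-\eps N,\\
\log\det R\ge\log\det G'-\tfrac12\ip{G'}{\cS(G')}-\eps N .
\end{gather*}
Work on this event and on $\|X\|\le C$. Given $(m,G)$, let $G'$ represent $\tilde G$ and let $\nu=\mathsf N(m,R_{G'})$. By \eqref{eq:HW} there is a set of $\nu$-measure at least $1/2$ on which $H_N$, $|x|^2$, the logarithm of the density of $\nu$, and all $p\in\cP$ are within $\eps N$ of their $\nu$-means. This set lies in $S_N^{C\eps}$. Its volume is at least $\frac12(2\pi e)^{N/2}(\det R)^{1/2}e^{-\eps N}$, and on it
\[
H_N(x)+U(x)\ge H_N(m)+\tfrac12\ip{G'}{\cS(G')}+U(m,G)-C\eps N .
\]
Now \eqref{eq:shell} gives $NF_N\ge H_N(m)+U(m,G)+\Theta(G')-C\eps N$, which proves the claim.
\end{proof}

\subsection{Construction of magnetizations}

\begin{lemma}\label{lem:z}
Let $G\in\cG_\kappa$, $|b|\le\sqrt N/\kappa$ and $\delta\in[0,1]$. Let $\xi$ be a standard Gaussian vector independent of $X$, and put
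\[
z=R_G(b+\sqrt\delta\,\xi),\qquad Y=D_G(bb^\T+\delta I).
\]
For $\eta>0$, deterministic $|a|\le\sqrt N$ and deterministic symmetric $B$ with $\|B\|\le1$, it is overwhelming that
\[
|a\cdot(z-Gb)|\le\eta N,\qquad |z^\T Bz-\ip BY|\le\eta N,\qquad |H_N(z)-\ip G{\cS(Y)}|\le\eta N .
\]
\end{lemma}

\begin{proof}
Put $w=b+\sqrt\delta\,\xi$, so that $\E[ww^\T]=G^{-1}YG^{-1}-\cS(Y)$. By Proposition \ref{prop:res}, up to errors $o(N)$,
\begin{gather*}
\E[a\cdot z]=a\cdot Gb,\qquad \E[w\cdot z]=\ip{G^{-1}}Y-\ip G{\cS(Y)},\\
\E[z^\T Bz]=\ip{D_G(B)}{G^{-1}YG^{-1}-\cS(Y)}=\ip BY .
\end{gather*}
The last equality uses the self-adjointness of $\cS$. Replace $\xi$ by its projection onto $\mathbb B$, which changes it with exponentially small probability. Then $|z|\le C(\kappa)\sqrt N$, and $z$ is a $C(\kappa)$-Lipschitz function of $((g_i),\xi)$. So these three quantities are $C(\kappa)\sqrt N$-Lipschitz and concentrate. On the event in Proposition \ref{prop:res}(1) we have $2H_N(z)=z^\T\Lambda_Gz-w\cdot z$, which gives the last claim.
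\end{proof}

\begin{corollary}\label{cor:z}
Fix $K,\eta>0$. Let $m$ and $0\le q\le KI$ be deterministic with $|m|^2+\Tr q\le N$. With probability tending to one there is $z\in\R^N$ with $|z|^2=|m|^2+\Tr q$ such that
\[
\max_{p\in\cP}|p(z)-p(m,q)|\le\eta N,\qquad H_N(z)\ge\GSE(m,q)-\eta N .
\]
\end{corollary}

\begin{proof}
Let $q_\delta=q+\delta I$ and $\Xi=\cS(q_\delta+mm^\T)+\delta I$, and let $G>0$ solve $G\Xi G=q_\delta$. By \eqref{eq:S} and Lemma \ref{lem:plefka}, $G\in\cG_\kappa$ for some $\kappa=\kappa(\delta,K)$. Apply Lemma \ref{lem:z} with $b=G^{-1}m$. Then $Gb=m$ and $Y=q_\delta+mm^\T$, and by \eqref{eq:fid}
\[
\ip G{\cS(Y)}=\Fid(q_\delta,\Xi)-\delta\Tr G\ge\GSE(m,q)-\sqrt{2\delta}\,N,
\]
because $\delta\Tr G^2\le\Tr q_\delta\le2N$. Take a union bound over $\cP\cup\{|x|^2\}$, choose $\delta$ small, and rescale $z$ to the required length.
\end{proof}

\section{Upper bound}\label{sec:upper}

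\begin{proposition}\label{prop:UB}
For every $\eta>0$ there is $K$ such that $\P(NF_N\le\cF_K+\eta N)\to1$.
\end{proposition}

\subsection{A cover of the sphere}
In the next lemma the tests may depend on the Gaussian law against which they are compared. The proof of Proposition \ref{prop:UB} relies on this.

\begin{lemma}[Quadratic regularity lemma]\label{lem:reg}
For all $\eps,\gamma\in(0,1)$ there is $K=K(\eps,\gamma)$ with the following property. To each pair $(m,\Sigma)$ with $|m|\le2\sqrt N$, $\Sigma\ge0$ and $\Tr\Sigma\le N$, assign a set $\cP(m,\Sigma)$ of at most $n$ admissible polynomials, where $n\ge1$. Define the cell
\[
A(m,\Sigma)=\{x\in S_N:\ |p(x)-p(m,\Sigma)|\le\eps N\text{ for all }p\in\cP(m,\Sigma)\}.
\]
Then $S_N$ is covered by at most $(Kn)^Ke^{\gamma N}$ cells $A(m,\Sigma)$ with $\|\Sigma\|\le K$.
\end{lemma}

\begin{proof}
Write $\tr=N^{-1}\Tr$, put $\theta=\eps/8$, and let $T$ be a large integer. We describe a procedure that finds a cell containing a given $x\in S_N$, and then count its possible outputs. It starts from $m=0$ and runs in rounds. Each round either stops the procedure or changes $m$ so that $|x-m|^2$ decreases by at least $\eps^2N/256$. Thus $|x-m|^2\le N$ throughout, and there are at most $257/\eps^2$ rounds.

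At the start of a round put $y=x-m$, and let $r$ be the largest multiple of $\eps/8$ not exceeding $|y|^2/N$. Put $M_0=0$. For $t=0,\dots,T-1$ let
\[
W_t=\frac{e^{\theta M_t}}{\tr e^{\theta M_t}},\qquad \Sigma_t=rW_t .
\]
If $x\in A(m,\Sigma_t)$, stop and output this cell. Otherwise choose $p\in\cP(m,\Sigma_t)$ for which
\[
p(x)-p(m,\Sigma_t)=a\cdot y+\big(y^\T B_py-\ip{B_p}{\Sigma_t}\big),\qquad a=\nabla p(m),
\]
exceeds $\eps N$ in absolute value. Note that $|a|\le5\sqrt N$. If $|a\cdot y|\ge\eps N/2$, replace $m$ by $m\pm\eps a/50$, with the sign of $a\cdot y$, and end the round. This decreases $|x-m|^2$ by at least $\eps^2N/100$. If $|a\cdot y|<\eps N/2$, then one of $B_t=\pm B_p$ satisfies $y^\T B_ty-\ip{B_t}{\Sigma_t}>\eps N/2$. With $\hat y=y/|y|$ this implies
\begin{equation}\label{eq:gain}
\hat y^\T B_t\hat y-\tr(B_tW_t)>3\eps/8,\qquad |y|^2\ge\eps N/8 .
\end{equation}
In this case put $M_{t+1}=M_t+B_t$ and continue.

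Suppose that the round reaches $t=T$. Let $\psi_t=\theta^{-1}\log\tr e^{\theta M_t}$. The Golden--Thompson inequality and $e^{\theta B_t}\le I+\theta B_t+\theta^2I$ give $\psi_{t+1}-\psi_t\le\tr(B_tW_t)+\theta$. Summing and using \eqref{eq:gain},
\[
\hat y^\T M_T\hat y\ge\psi_T+\eps T/4 .
\]
Let $P$ be the spectral projection of $M_T$ for the eigenvalues that are at least $\psi_T+\eps T/8$. By the definition of $\psi_T$, its rank is at most $Ne^{-\eps^2T/64}$. Since $\|M_T\|\le T$ and $\psi_T\ge-T$, we also have
\[
\hat y^\T M_T\hat y\le\psi_T+\eps T/8+2T|P\hat y|^2 .
\]
Hence $|P\hat y|^2\ge\eps/16$, and so $|Py|^2\ge\eps^2N/128$. Take an $(\eps\sqrt N/16)$-net of the ball of radius $\sqrt N$ in the range of $P$, depending only on $P$ and of size at most $(33/\eps)^{\operatorname{rank}P}$. Add to $m$ the net point closest to $Py$, and end the round. This decreases $|x-m|^2$ by at least $\eps^2N/128-\eps^2N/256$, as required.

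The output is determined by the choices made: in each round these are the value of $r$, at most $T$ polynomials with their cases and signs, and at most one net point. So the number of outputs is at most
\[
\Big(\frac9\eps\,(4n+1)^T\,(33/\eps)^{Ne^{-\eps^2T/64}}\Big)^{257/\eps^2}.
\]
Also $\|\Sigma_t\|\le e^{2\theta T}$. Choose first $T$ and then $K$ large in terms of $\eps$ and $\gamma$.
\end{proof}

\subsection{The free energy of a cell}

\begin{lemma}[Splitting a covariance]\label{lem:split}
For all $\Sigma,\Psi>0$ there are $q,G>0$ with $q+G=\Sigma$ and $q=G(\cS(q)+\Psi)G$. The smallest eigenvalue $\lambda$ of $G$ satisfies $\lambda+\|\cS(q)+\Psi\|\lambda^2\ge\lambda_{\min}(\Sigma)$.
\end{lemma}

\begin{proof}
Given $0\le q\le\Sigma$, let $\Xi=\cS(q)+\Psi$ and $G=\Xi^{-1/2}\phi(\Xi^{1/2}\Sigma\,\Xi^{1/2})\Xi^{-1/2}$, where $\phi(t)=\sqrt{t+1/4}-1/2$. Then $G>0$ and $G+G\Xi G=\Sigma$. The continuous map $q\mapsto G\Xi G$ sends $\{0\le q\le\Sigma\}$ into itself, so it has a fixed point by Brouwer's theorem. For the last claim, evaluate $G+G\Xi G=\Sigma$ on an eigenvector of $G$.
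\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G\in\cG_\kappa$, $|b|\le2\sqrt N/\kappa$ and $p_*(x)=\frac12x^\T\Lambda_Gx-b\cdot x$. For each $\eps>0$ it is overwhelming that
\begin{align}
\log\int e^{H_N-p_*}d\mu&\le\tfrac12\big(b^\T Gb-N+\log\det G\big)-\tfrac14\ip G{\cS(G)}+\eps N,\label{eq:gaussint}\\
\max_{x\in\R^N}\big(H_N(x)-p_*(x)\big)&\le\tfrac12b^\T Gb+\eps N.\label{eq:gaussmax}
\end{align}
\end{lemma}

\begin{proof}
On the event in Proposition \ref{prop:res}(1), $H_N(x)-p_*(x)=-\frac12x^\T R_G^{-1}x+b\cdot x$. Its maximum is $\frac12b^\T R_Gb$, and the integral of its exponential over $\R^N$ is $(2\pi)^{N/2}(\det R_G)^{1/2}e^{b^\T R_Gb/2}$. Use \eqref{eq:shell} with thickness $1/N$, and then Proposition \ref{prop:res}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:UB}]
Fix a small $\delta>0$. For each pair $(m,\Sigma)$ as in Lemma \ref{lem:reg}, use Lemma \ref{lem:split} to choose $q,G>0$ with
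\begin{equation}\label{eq:fp}
q+G=\Sigma+\delta I,\qquad q=G\Xi G,\qquad \Xi=\cS(q+mm^\T)+\delta I .
\end{equation}
By \eqref{eq:S}, $\|\Xi\|$ and $\|\cS(G)\|$ are at most $C$. Hence $G\ge c\delta I$, and $\rho(G)\le1-c\delta$ by Lemma \ref{lem:plefka}. Let $p_*$ be the polynomial of Lemma \ref{lem:gauss} with $b=G^{-1}m$. Then $p_*/C_\delta$ is admissible for a constant $C_\delta\ge1$ that does not depend on $\|\Sigma\|$. Apply Lemma \ref{lem:reg} with
\[
\eps=\delta/C_\delta,\qquad \gamma=\delta^2/L,\qquad \cP(m,\Sigma)=\cP\cup\{|x|^2,\ p_*/C_\delta\}.
\]
We obtain $K=K(\delta)$ and a deterministic cover by at most $e^{\gamma N+o(N)}$ cells. For these cells $G\le(K+1)I$, so $G\in\cG_\kappa$ for some $\kappa=\kappa(\delta)$.

Fix a cell $A=A(m,\Sigma)$ of positive measure, and let $Z_A=\int_Ae^{H_N+U}d\mu$. On $A$ we have $U(x)\le U(m,q+G)+C\delta N$. Since $\Lambda_G\ge0$, we also have
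\begin{equation}\label{eq:pstar}
p_*(x)\le p_*(m,\Sigma+\delta I)+\delta N=-\tfrac12b^\T Gb+\tfrac12m^\T\cS(G)m+\tfrac12\ip{\Lambda_G}{\Sigma+\delta I}+\delta N .
\end{equation}
Moreover $\ip{\Lambda_G}{q+G}=N+\ip G{\cS(G)}+\ip{G^{-1}}q+\ip G{\cS(q)}$. By \eqref{eq:gaussint} it is therefore overwhelming that
\[
\log Z_A\le U(m,q+G)+\Theta(G)+\tfrac12\ip{G^{-1}}q+\tfrac12\ip G{\cS(q+mm^\T)}+C\delta N .
\]
By \eqref{eq:fid}, the two inner product terms sum to at most $\Fid(q,\Xi)=\GSE(m,q)+o_\delta(1)N$. Since $A$ is non-empty and $|x|^2$ is one of the tests, $|m|^2+\Tr(q+G)$ is within $2\delta N$ of $N$. After renormalizing, we conclude that for large $N$ the median of $\log Z_A$ is at most $\cF_{K+1}+o_\delta(1)N$, uniformly over the cells.

Finally, $\log Z_A$ is $\frac12\sqrt{LN}$-Lipschitz in $(g_i)$. So it exceeds its median by $\delta N$ with probability at most $e^{-2\delta^2N/L}=e^{-2\gamma N}$. A union bound over the cells gives $NF_N\le\cF_{K+1}+o_\delta(1)N$ with probability tending to one.
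\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:TAP} and \ref{thm:RS}]
By Lemma \ref{lem:reduce} we may assume $\log|\cP|=o(N)$. Since $\cF_K$ increases with $K$, Proposition \ref{prop:UB} holds for all large $K$. Fix such a $K$ and a near-maximizer $(m,q,G)$ in $\cF_K$. Corollary \ref{cor:z} gives $z$ with $|z|^2+\Tr G=N$ and $\TAP(z,G)\ge\cF_K-\eta N$. By Propositions \ref{prop:LB} and \ref{prop:UB}, with probability tending to one,
\[
\cF_K-\eta N\le\sup\TAP\le NF_N+\eta N\le\cF_K+2\eta N,
\]
where the supremum is the one in Theorem \ref{thm:TAP}.
\end{proof}

\section{Ground state energy}\label{sec:GS}

\subsection{Subexponential complexity}

\begin{proof}[Proof of Theorem \ref{thm:GS}]
Again assume $\log|\cP|=o(N)$. The lower bound is Corollary \ref{cor:z}, applied to a near-maximizer in $\cE_K$.

For the upper bound, follow the proof of Proposition \ref{prop:UB} with the first equation of \eqref{eq:fp} replaced by $q=\Sigma+\delta I$. The other two equations then determine $G$. Lemma \ref{lem:plefka} gives $\rho(G)\le1-c\delta$ and $\delta G^2\le q\le CG^2$. Hence $G\ge c\sqrt\delta I$ and $\Tr G\le\sqrt{2/\delta}\,N$. So $p_*/C_\delta$ is again admissible for a constant independent of $\|\Sigma\|$, and $G\in\cG_\kappa$ on the cells of the resulting cover. By \eqref{eq:gaussmax} and \eqref{eq:pstar}, for each non-empty cell it is overwhelming that
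\begin{align*}
\max_A(H_N+U)&\le U(m,q)+\tfrac12\ip{G^{-1}}q+\tfrac12\ip G{\cS(q+mm^\T)}+C\delta N\\
&\le U(m,q)+\GSE(m,q)+o_\delta(1)N .
\end{align*}
The left side is $\frac12\sqrt{LN}$-Lipschitz in $(g_i)$. Renormalize and take the union bound as before.
\end{proof}

\subsection{Exponential complexity}
The functional $\cE_K$ commutes with maxima of potentials. We show that the true ground state energy gains from a maximum over exponentially many separated potentials.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Along a subsequence there are $\eps,\gamma>0$ and a set of at least $e^{\gamma N}$ points $v_j\in S_N$ at mutual $d$-distance at least $\eps$. We work along this subsequence. Let $X$ be a GOE matrix with $\E\ip XM^2=2\|M\|_F^2/N$, so that $\|X\|\le3$ is overwhelming. Define
\[
U_j(m,\Sigma)=-\frac{12}\eps\sup_{p\in\cP}|p(m,\Sigma)-p(v_j)|,\qquad a_j(X)=\max_{S_N}(H_N+U_j),\qquad \bar a_j=\E a_j(X).
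\]
Write $\cE_K(U)$ to display the potential. Suppose first that $\limsup_N N^{-1}\max_j(\cE_K(U_j)-\bar a_j)>0$ for some $K$. The same then holds for all larger $K$. Since $a_j(X)$ concentrates, $\GS_N\simeq\cE_K/N$ fails for $U=U_j$, where $j=j(N)$ is the maximizing index.

Otherwise put $U=\max_j(U_j-\bar a_j)$. This is a potential with Lipschitz constant $12/\eps$, and for every $K$
\[
\cE_K(U)=\max_j\big(\cE_K(U_j)-\bar a_j\big)\le o(N).
\]
We claim that $\GS_N$ is bounded below by a positive constant with probability tending to one. Write $X=\sqrt{1-t}\,X'+\sqrt t\,X''$ with independent GOE matrices $X',X''$, and let $x_j$ attain $a_j(X')$. If $\|X'\|\le3$, comparison with $v_j$ gives $d(x_j,v_j)\le\eps/4$. Admissible polynomials are $3\sqrt N$-Lipschitz on $S_N$, so $|x_j-x_k|\ge\eps\sqrt N/6$ for $j\ne k$.

By concentration and Markov's inequality, with probability tending to one at least half of the indices satisfy $a_j(X')\ge\bar a_j-tN$. For these indices,
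\[
H_N(x_j)+U(x_j)\ge-3tN+\tfrac12\sqrt t\,x_j^\T X''x_j .
\]
For each $j$, at most one $k$ has $|x_j+x_k|<\eps\sqrt N/12$. After discarding at most half of the remaining indices, no such pair is left. Conditionally on $X'$, we then have for $j\ne k$
\[
\E\big(x_j^\T X''x_j-x_k^\T X''x_k\big)^2=\frac1N|x_j-x_k|^2|x_j+x_k|^2\ge c\eps^4N .
\]
Sudakov's inequality and concentration give $\max_jx_j^\T X''x_j\ge c\eps^2\sqrt\gamma\,N$ with probability tending to one. Choosing $t$ small proves the claim.

In both cases $\GS_N$ and $\cE_K/N$ differ, along a subsequence, by an amount bounded away from zero uniformly in large $K$, and with a fixed sign. To transfer this to the free energy, multiply $X$ and $U$ by a large constant $\beta$, and denote the new quantities by $F_N^\beta$ and $\cF_K^\beta$. Integrating over a cap of radius $\sqrt N/\beta$ around the maximizer shows that $F_N^\beta=\beta\,\GS_N+O(\log\beta)$ when $\|X\|\le3$. Moreover, for $K\ge1$,
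\[
\beta\cE_K-o(\beta)N\le\cF_K^\beta\le\beta\cE_{2K}+N/4 ,
\]
with errors uniform in $K$ and $N$. For the lower bound take $G=I/(2\beta)$, which satisfies Plefka's condition by \eqref{eq:S}, and multiply $mm^\T$ and $q$ by $1-1/(2\beta)$. For the upper bound use $\GSE(m,q)\le\GSE(m,q+G)$, the inequality $\log\det G\le0$, and $\ip G{\cS(G)}=\ip I{\cT_G(I)}\le N$ for $G\in\Plef$. So for large $\beta$ both formulas fail.
\end{proof}

\section{Boundedly many overlaps}\label{sec:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The symmetric elements of $\cA$ are closed under functional calculus. Hence $\Pi$ preserves positivity, and the constructions in \eqref{eq:fid} and Lemma \ref{lem:split} can be carried out inside $\cA$. Since $\cS$ is self-adjoint, $\Pi\cS=\cS\Pi$ on symmetric matrices. By \eqref{eq:algebra}, $\|A\|\le L\|A\|_1/N$ for symmetric $A\in\cA$. In particular $Q$ and $\Gamma$ are bounded. Applying this to $A^\T A$ gives $\|A\|\le\sqrt{L/N}\|A\|_F$ for all $A\in\cA$. So there are at most $L$ matrices $B_i\in\cA$ with $\|B_i\|\le1$, namely a rescaled orthonormal basis, such that
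\begin{equation}\label{eq:basis}
\|A\|\le\frac CN\max_i|\ip{B_i}A|,\qquad A\in\cA .
\end{equation}

\emph{Lower bound.} Let $q\in\cA$ be positive semi-definite with $G=Q-q\in\Plef$ and $V(q)\ge-CN$. The last condition does not affect the supremum, as the choice $G=cQ$ shows. Consider the potential
\[
U(m,\Sigma)=h\cdot m-\ell\max_i|\ip{B_i}{mm^\T+\Sigma-Q}| .
\]
If $\ell=\ell(\eps)$ is large, then by \eqref{eq:basis} its free energy satisfies $e^{NF_N}\le e^{NF_N^\eps}+e^{V(q)-N}$ on the event $\|X\|\le C$. So it suffices to bound $F_N$ from below.

Put $q_\delta=q+\delta I$ and $\Xi=\cS(q_\delta)+\Gamma+\delta I$, and let $G_1\in\cA$ be the positive solution of $G_1\Xi G_1=q_\delta$. By Lemma \ref{lem:plefka} we may apply Lemma \ref{lem:z} to $G_1$ and $b=h$. Projecting the equation for $Y$ gives $\Pi(Y)=D_{G_1}(\Gamma+\delta I)=q_\delta$. So, with probability tending to one, $\|\Pi(zz^\T)-q_\delta\|\le\delta$ and
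\[
H_N(z)+h\cdot z\ge\ip{G_1}{\cS(q_\delta)+\Gamma}-\delta N\ge\Fid\big(q,\cS(q)+\Gamma\big)-C\sqrt\delta N .
\]
Rescale $z$ so that $|z|^2+\Tr G=N$, and take $\delta$ small in terms of $\ell$. Proposition \ref{prop:LB}, applied to $(z,G)$, gives
\begin{equation}\label{eq:finiteLB}
NF_N^\eps\ge V(q)-o(N)
\end{equation}
in probability, for every fixed $\eps>0$.

\emph{Upper bound.} Apply Lemma \ref{lem:split} inside $\cA$, with $\Sigma=Q$ and $\Psi=\Gamma+\delta I$. We obtain $q+G=Q$ with $G\ge cI$ and $G\in\cG_\kappa$, where $\kappa=\kappa(\delta)$. Since $\Lambda_G\in\cA$, on the constraint set we have $|x^\T\Lambda_Gx-\ip{\Lambda_G}Q|\le C\eps N$. Hence \eqref{eq:gaussint} with $b=h$ shows that it is overwhelming that
\begin{equation}\label{eq:finiteUB}
NF_N^\eps\le\Theta(G)+\tfrac12\ip{G^{-1}}q+\tfrac12\ip G{\cS(q)+\Gamma}+C\eps N .
\end{equation}
By \eqref{eq:fid} this is at most $V(q)+(C\eps+o_\delta(1))N$. This proves (1).

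\emph{The overlap.} If $\Gamma\ge I/L$, we may take $\delta=0$ in the last step. This produces $q_*$ and $G=Q-q_*\in\cG_\kappa$ with $\kappa=\kappa(L)$, and the right side of \eqref{eq:finiteUB} equals $V(q_*)+C\eps N$. Let $z=R_Gh$ and $\nu=\mathsf N(z,R_G)$. In the derivation of \eqref{eq:finiteUB} the Gibbs weight was bounded by a multiple of the density of $\nu$. By \eqref{eq:finiteLB} this bound is sharp up to a factor $e^{C\eps N}$. Using \eqref{eq:shell} in each variable, with probability tending to one,
\[
(\mu^\eps)^{\otimes2}(D)\le e^{C\eps N}\,\nu^{\otimes2}\big(\{(tx,t'x'):(x,x')\in D,\ |t-1|,|t'-1|\le1/N\}\big)
\]
for all measurable $D\subset S_N^2$. By Lemma \ref{lem:z} with $\delta=0$, we have $z^\T B_iz=\ip{B_i}{q_*}+o(N)$ in probability for each $i$. By \eqref{eq:HW} in dimension $2N$, the $\nu^{\otimes2}$-probability that $|x^\T B_ix'-z^\T B_iz|>c\eta N$ is at most $4e^{-c'\eta^2N}$ for $\eta<1$. Together with \eqref{eq:basis}, this proves (2) once $\eps$ is small compared with $\eta^2$.
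\end{proof}

\end{document}
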